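# The number of optimal reinsurance regimes under thinning structure

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider the diffusion model of Chen, Yuen and Wang (2020). An insurer has $n$ classes of business exposed to $m$ groups of events, buys per-claim reinsurance at expected value premiums, and pays dividends subject to a fixed cost and a tax. Claims have finite variance and take arbitrarily small and arbitrarily large values. The *regime* at a surplus level is the set of classes that the optimal policy does not cede completely. For two classes, Chen et al. found at most two regimes. We show that any two regimes of a portfolio have a class in common, and that there are at most $\sum_{i=0}^{m}\binom{n-1}{i}$ regimes. This bound is attained when $m\le 3$ or $m\ge n-1$, and it is asymptotically attained as $n\to\infty$ for every fixed $m$. For $m\ge n-1$, the maximum $2^{n-1}$ is reached for any prescribed claim distributions, with suitable intensities, thinning probabilities and loadings. With at most three classes, some class is retained at every surplus level. An example with four classes and exponential claims shows that this property goes no further.

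## 1. Introduction

For a single class of business, the joint choice of dividends and reinsurance in a diffusion model is well understood. Asmussen et al. (2000) treated excess-of-loss reinsurance, and fixed transaction costs were included by Cadenillas et al. (2006) and Bai et al. (2010). The optimal policies in these papers are explicit and are described by a few thresholds.

With dependent classes, it may be optimal to cede one class completely, because its claims tend to coincide with those of more profitable classes. An explicit solution must then say which retention levels vanish. Two classes with a common shock were studied by Bai et al. (2013) and Li et al. (2016), and proportional reinsurance of more classes by Yuen et al. (2015). For the thinning structure of Wang and Yuen (2005), see Han et al. (2018) and Wei et al. (2018). Masoumifard and Zokaei (2020) gave a viscosity characterization of the compound Poisson dividend problem with $n$ such classes. Boonen and Dela Vega (2025) solved an excess-of-loss problem for two collaborating lines.

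The closest work is Chen et al. (2020). They formulate the dividend problem for $n$ thinning-dependent classes and solve its diffusion approximation for $n=2$. In their solution, one class is always retained, and the other is retained either always or above a single threshold. Thus the set of retained classes, which we call the regime, takes at most two values.

In this paper, we determine how much of this description survives for larger $n$ in the same diffusion model. Firstly, any two regimes intersect, and with $m$ groups of events there are at most $\sum_{i\le m}\binom{n-1}{i}$ regimes. Secondly, this bound is the exact maximum for $m\le3$ and for $m\ge n-1$, and it is asymptotically exact for each fixed $m$. In particular, a solution that lists surplus intervals and their retained classes can require $2^{n-1}$ intervals, even if every claim is standard exponential. Thirdly, a permanently retained class exists for $n\le3$, but need not exist for any $n\ge4$. We know of no earlier bounds of this kind for reinsurance.

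The exact maximum is left open for $4\le m\le n-2$. Our examples are worst cases. They use widely separated intensities or claim sizes and small gaps between the insurer's and the reinsurer's loadings, and they concern exactly optimal policies.

Exponentially long solution paths are known in parametric optimization; see Murty (1980), Gärtner et al. (2012) and Mairal and Yu (2012). We borrow two ideas from the last paper, which finds the exact worst case for the Lasso: excluding opposite sign patterns, and adding one variable at a smaller scale. The folding map in Section 5.1 is a variant of the tent map used by Telgarsky (2016). Those results do not apply directly here, since our coefficients must be conditional probabilities generated by $m$ groups and our nonlinearities must be limited expected values.

Section 2 describes the model, and Section 3 reduces the optimal policy to a system of equations. The upper bound is proved in Section 4 and the lower bounds in Section 5. They are combined in Section 6. Section 7 gives the example with four classes.

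## 2. The Model

Events of group $k=1,\dots,m$ arrive with intensity $\lambda_k>0$. Each causes a claim in class $l=1,\dots,n$ with probability $p_{kl}$, independently across classes. Put
$$c_l=\sum_k\lambda_kp_{kl}>0,\qquad c_{lj}=\sum_k\lambda_kp_{kl}p_{kj},$$
so that $c_{ll}\le c_l$. Claim sizes are independent. A claim $Y_l$ of class $l$ has mean $\mu_l$ and distribution $F_l$. As in Chen et al. (2020), we assume throughout that
$$0=F_l(0)<F_l(y)<1\quad(y>0),\qquad E Y_l^2<\infty. \tag{2.1}$$
Write $g_l(q)=E(Y_l\wedge q)=\int_0^q(1-F_l(y))\,dy$. The loadings of the insurer and the reinsurer satisfy $0<\eta_l<\theta_l$. We call these data a *portfolio*.

A *treaty* $R=(R_1,\dots,R_n)$ consists of Borel retained-loss functions with $0\le R_l(y)\le y$. With $R_l$ standing for $R_l(Y_l)$, the drift and variance of the diffusion approximation are
$$d(R)=\sum_lc_l\theta_lER_l-\kappa,\qquad b^2(R)=\sum_lc_lE[R_l^2]+\sum_{l\ne j}c_{lj}\,ER_l\,ER_j,$$
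where $\kappa=\sum_lc_l(\theta_l-\eta_l)\mu_l>0$. Both are largest without reinsurance. We denote these largest values by $d_\infty>0$ and $b_\infty^2$.

A strategy consists of a progressively measurable treaty $R_s$, increasing stopping times $T_i\to\infty$, and adapted payments $\zeta_i>0$ not exceeding the current surplus. For a standard Brownian motion $B$, the surplus is
$$X_s=x+\int_0^sd(R_r)\,dr+\int_0^sb(R_r)\,dB_r-\sum_{T_i\le s}\zeta_i .$$
Let $T=\inf\{s:X_s<0\}$. Given a discount rate $\delta>0$, a cost $K>0$ and a tax rate $1-\nu\in(0,1)$, the insurer maximizes
$$J=E\sum_{T_i\le T}e^{-\delta T_i}(\nu\zeta_i-K).$$
The constants $\delta,K,\nu$ are arbitrary and fixed in what follows.

## 3. The optimal policy

This section is preparatory. It carries over to $n$ classes the method of Cadenillas et al. (2006) and Chen et al. (2020). For $t>0$, consider the system
$$f_l=\theta_lt-\sum_{j\ne l}\frac{c_{lj}}{c_l}u_j,\qquad u_l=g_l(f_l^+),\qquad l=1,\dots,n. \tag{3.1}$$

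**Lemma 3.1.** *System (3.1) has a unique solution, which is continuous in $t$. The excess-of-loss treaty $R^t_l(y)=y\wedge f_l(t)^+$ is, up to null sets, the unique maximizer of $d(R)-b^2(R)/(2t)$.*

**Proof.** Brouwer's theorem, applied to $f^+\in\prod_l[0,\theta_lt]$, gives a solution. The map $f_l\mapsto u_l$ is nondecreasing and 1-Lipschitz. Hence the differences of two solutions satisfy
$$0=\sum_lc_l\Delta f_l\Delta u_l+\sum_{l\ne j}c_{lj}\Delta u_l\Delta u_j\ \ge\ \sum_k\lambda_k\Big(\sum_lp_{kl}\Delta u_l\Big)^2. \tag{3.2}$$
If $\Delta u_l\ne0$, then $|\Delta u_l|<|\Delta f_l|$ by (2.1), and the inequality is strict. This is impossible, so the solution is unique. Continuity follows by compactness.

For any treaty $R$, put $D_l=R_l-R^t_l$. Expanding the quadratic form $b^2$ gives
$$\Big(td(R)-\tfrac12b^2(R)\Big)-\Big(td(R^t)-\tfrac12b^2(R^t)\Big)=\sum_lc_lE[(f_l-R_l^t)D_l]-\tfrac12b^2(D).$$
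Each expectation is nonpositive, since $R^t_l(y)$ is the projection of $f_l$ onto $[0,y]$. Also $b^2(D)\ge\sum_lc_l\operatorname{Var}D_l$. Thus $R^t$ is a maximizer, and for any other maximizer each $D_l$ is almost surely constant. Since $|D_l|\le Y_l$, this constant is zero by (2.1). $\Box$

**Remark 3.1.** Compactness also gives the following fact. Suppose that the coefficients of (3.1) converge, and that the functions $g_l$ converge locally uniformly. If the limiting system has a unique solution, then the solutions converge to it.

Let $h(t)$ be the maximum in Lemma 3.1. It is a maximum of affine functions of $1/t$. Therefore $b^2(R^t)$ is nondecreasing, and
$$h'(t)=b^2(R^t)/(2t^2).$$
This derivative is positive because $u=0$ does not solve (3.1). Moreover $h(0+)=-\kappa$ and $h(\infty)=d_\infty$, so $h$ has a unique zero $t_0$. Define
$$\Gamma(t)=\int_{t_0}^t\frac{h'(y)}{\delta+h(y)/y}\,dy,\qquad x_0=\Gamma(\infty)\le d_\infty/\delta,$$
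and let $\tau:[0,x_0)\to[t_0,\infty)$ be the inverse of $\Gamma$.

**Theorem 3.1.** *There are $0\le\tilde x<x_0<x_1$ such that the following strategy is optimal. Use $R^{\tau(x)}$ at surplus $x<x_0$, buy no reinsurance at $x\ge x_0$, and pay the surplus down to $\tilde x$ whenever it is at least $x_1$. Every optimal strategy uses $R^{\tau(X_s)}$ for almost every $(s,\omega)$ with $s<T$ and $X_s<x_0$.*

**Proof.** Write $\mathcal L^R\psi=\frac12b^2(R)\psi''+d(R)\psi'$. On $[0,x_0]$ put
$$U(x)=\exp\int_x^{x_0}\frac{dy}{\tau(y)},\qquad \psi(x)=\int_0^xU(y)\,dy.$$
Then $(h(\tau)U)'=\delta U$, so $\delta\psi=h(\tau)\psi'$. Since $\psi''=-\psi'/\tau$, Lemma 3.1 gives
$$\max_R\mathcal L^R\psi=\delta\psi \tag{3.3}$$
on $[0,x_0)$, with unique maximizer $R^{\tau(x)}$.

At $x_0$ we have $\delta\psi=d_\infty$, $\psi'=1$ and $\psi''=0$. Extend $\psi$ by the equation $\frac12b_\infty^2\psi''+d_\infty\psi'=\delta\psi$, whose characteristic roots are $r_-<0<r_+$. The extension is $C^2$, and
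$$U(x):=\psi'(x)=\frac{r_+e^{r_-(x-x_0)}-r_-e^{r_+(x-x_0)}}{r_+-r_-}$$
increases from $1$ to $\infty$ on $[x_0,\infty)$. Hence (3.3) holds there too, and the maximum is attained without reinsurance.

The integral $\int_0^\infty(\nu-cU)^+dx$ decreases continuously from $\infty$ to $0$ as $c$ runs through $(0,\nu]$. Choose $c$ so that it equals $K$. Let $\tilde x<x_1$ be the endpoints of the interval $\{x\ge0:cU(x)<\nu\}$. Put $W=c\psi$ on $[0,x_1]$, and continue $W$ linearly with slope $\nu$. Then
$$W(x)-W(y)\ge\nu(x-y)-K\qquad(0\le y\le x),$$
with equality for $y=\tilde x$ and $x\ge x_1$. For $x>x_1$,
$$\mathcal L^RW(x)-\delta W(x)\le\nu d_\infty-\delta W(x_1)=-\tfrac12b_\infty^2W''(x_1-)\le0 .$$

The function $W$ is nonnegative, is $C^2$ except at $x_1$, and has a bounded Lipschitz derivative. Apply Itô's formula up to a finite horizon and let the horizon grow. For every strategy we obtain
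$$W(x)\ge J+E\int_0^Te^{-\delta s}(\delta W-\mathcal L^{R_s}W)(X_s)\,ds, \tag{3.4}$$
where the integrand is nonnegative. The passage to the limit is justified because $d$ and $b$ are bounded, so the discounted gross dividends are integrable.

For the stated strategy, the coefficients are bounded and continuous, and the volatility is monotone and bounded away from zero. Such an equation has a unique strong solution, by Nakao (1972) and the Yamada–Watanabe theorem. The integrand in (3.4) vanishes, and each payment gives equality. Since $W(0)=0$ and the surplus stays bounded, $J=W(x)$. The last assertion follows from (3.4) and the uniqueness in (3.3). $\Box$

**Definition 3.1.** The *regime* at surplus $x<x_0$ is $\{l:f_l(\tau(x))>0\}$. For $x\ge x_0$ it is $\{1,\dots,n\}$. We write $N(n,m)$ for the largest number of distinct regimes of a portfolio with $n$ classes and $m$ groups.

**Remark 3.2.** All $f_l(t)$ are positive for large $t$, so every regime occurs below $x_0$. Conversely, neither (3.1) nor the positive function $h+\kappa$ depends on $\eta$. Taking $\eta$ close to $\theta$ therefore places any given finite set of values $t>0$ inside $(t_0,\infty)$. If no $f_l(t)$ vanishes at such a value, then $\{l:f_l(t)>0\}$ is the regime on an open interval of surplus levels.

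## 4. Overlap of regimes and the upper bound

For a solution of (3.1), define vectors in $\mathbb R^m$ by
$$v_l=\frac{1}{c_l\theta_l}\big(\sqrt{\lambda_k}\,p_{kl}\big)_{k\le m},\qquad z=\frac1t\sum_lc_l\theta_lu_lv_l .$$
Then
$$c_l\theta_lt\,(1-\langle v_l,z\rangle)=c_lf_l-c_{ll}u_l. \tag{4.1}$$
If $f_l>0$, the right side is positive because $u_l<f_l$. Otherwise it is nonpositive. Thus each regime $S$ comes with a point $z$ such that
$$S=\{l:\langle v_l,z\rangle<1\},\qquad z=\sum_{l\in S}a_lv_l,\quad a_l>0. \tag{4.2}$$
In particular, $S$ is not empty.

**Theorem 4.1.** *Any two regimes of a portfolio intersect. If $n\le3$, some class belongs to every regime.*

**Proof.** Suppose that $S$ and $S'$ are disjoint, with points $z$ and $z'$. By (4.2),
$$\langle z,z'\rangle\ge\sum_{l\in S}a_l>|z|^2.$$
Likewise $\langle z,z'\rangle>|z'|^2$. Adding gives $|z-z'|^2<0$, a contradiction.

Now let $n\le3$, and suppose that no class belongs to every regime. By the first part, no regime is a singleton. Hence $n=3$ and all three pairs are regimes. Say that $i$ *dominates* $l$ if $\langle v_l,v_i\rangle>|v_i|^2$. This forces $|v_i|<|v_l|$. Let $z^*$ be the point of least norm in
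$$H=\{z:\langle v_l,z\rangle\ge1,\ l=1,2,3\}.$$

Fix $l$, and let $i,j$ be the other indices. Maximize $\langle v_l,z\rangle$ over $z=a_iv_i+a_jv_j$ subject to
$$a_i,a_j\ge0,\qquad \langle v_i,z\rangle\le1,\qquad\langle v_j,z\rangle\le1.$$
These constraints define a compact polygon, since the vectors are nonzero and have nonnegative entries. Slightly enlarging the point of the regime $\{i,j\}$ shows that the maximum exceeds $1$. At a maximizing vertex there are two possibilities.

(a) One coefficient is zero. Then $i$ or $j$ dominates $l$.

(b) Both coefficients are positive, $v_i$ and $v_j$ are independent, and $\langle v_i,z\rangle=\langle v_j,z\rangle=1$. Then $z\in H$, and $\langle z',z\rangle\ge a_i+a_j=|z|^2$ for all $z'\in H$. So $z=z^*$, and $l$ is the only index with $\langle v_l,z^*\rangle>1$. By Cramer's rule, positivity of the coefficients also shows that neither of $i,j$ dominates the other.

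Number the classes so that $|v_1|$ is smallest. Class 1 is not dominated, so (b) holds for $l=1$ and for no other index. Thus 2 and 3 are both dominated, necessarily by 1. Hence $v_1/|v_1|^2\in H$. This point has least norm in the half-space $\langle v_1,z\rangle\ge1$, so it equals $z^*$. This contradicts $\langle v_1,z^*\rangle>1$. $\Box$

Write
$$\Phi(a,d)=\sum_{i=0}^d\binom ai,\qquad\text{so that}\quad \Phi(a+1,d)=\Phi(a,d)+\Phi(a,d-1).$$
We use two classical counts. In $\mathbb R^m$, $n$ affine hyperplanes in general position form $\Phi(n,m)$ open cells (Buck, 1943). Also, $n$ hyperplanes through the origin in general position form $2\Phi(n-1,m-1)$ open cells (Cover, 1965).

**Theorem 4.2.** $N(n,m)\le\Phi(n-1,m)$.

**Proof.** By Theorem 4.1, a set and its complement cannot both be regimes. This gives the bound $2^{n-1}$, which is the assertion for $m\ge n-1$.

Let $m<n-1$, and choose one point $z_S$ as in (4.2) for each regime $S$. For some $\rho<1$, we have $\langle v_l,z_S\rangle<\rho$ whenever $l\in S$, and $\langle v_l,z_S\rangle>\rho$ otherwise. Perturb the hyperplanes $\langle v_l,z\rangle=\rho$ into general position, preserving these finitely many inequalities. Label each cell by the set of $l$ for which it lies on the negative side of the $l$th hyperplane. Every regime is one of the $\Phi(n,m)$ labels.

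If a direction is parallel to none of the hyperplanes, then points far out in this direction and in its opposite have complementary labels. By the second count, this yields $\Phi(n-1,m-1)$ complementary pairs of labels. Each pair contains at most one regime. Hence there are at most $\Phi(n,m)-\Phi(n-1,m-1)=\Phi(n-1,m)$ regimes. $\Box$

## 5. Portfolios with many regimes

Let $n>m$. We first show that dependence can be made to act in one direction only. Fix $\theta_l>0$ and $\pi_{lj}\in(0,1]$ for $j<l\le m$, together with affine functions $\varphi_{m+1},\dots,\varphi_n$ on $\mathbb R^m$. With $u=(u_1,\dots,u_m)$, consider the triangular system
$$\begin{aligned}f_l&=\theta_lt-\sum_{j<l}\pi_{lj}u_j,\qquad u_l=g_l(f_l^+),&&l\le m,\\ f_i&=t\,\varphi_i(u/t),&&i>m.\end{aligned}\tag{5.1}$$
Call an affine function *admissible* if it has the form $\vartheta-\langle\beta,\cdot\rangle$ with $\vartheta>0$ and $\beta\in(0,\infty)^m$.

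**Lemma 5.1.** *Each admissible function $\xi_0$ has a neighbourhood, depending only on $\xi_0$ and $(\pi_{lj})$, with the following property. Let all $\varphi_i$ lie in it, let $F_1,\dots,F_n$ satisfy (2.1), and take finitely many $t>0$ at which no $f_l$ in (5.1) vanishes. Then there is a portfolio with $m$ groups and these claim distributions for which all the corresponding sets $\{l:f_l(t)>0\}$ are regimes.*

**Proof.** Write $\xi_0=\vartheta-\langle\beta,\cdot\rangle$. For $k<m$ put
$$P_k=(\pi_{k+1,1},\dots,\pi_{k+1,k},0,\dots,0)\in\mathbb R^m.$$
For small $\rho>0$, the vector $\beta-\rho\sum_{k<m}P_k$ is positive. Let $P_m$ be a positive multiple of it with entries at most $1$. The rows $P_k$ form a triangular matrix with positive diagonal, and $\beta$ is a combination of them with positive coefficients. The same is then true of every vector near $\beta$.

Multiplying $\varphi_i$ by a positive constant does not change any sign in (5.1). We may therefore assume that
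$$\varphi_i=\theta_i-\sum_kw_{ik}\langle P_k,\cdot\rangle,\qquad \theta_i>0,\quad w_{ik}>0,\quad\sum_kw_{ik}=1 .$$
For small $\varepsilon>0$, take $\lambda_k=\varepsilon^{2k}$ and
$$p_{kl}=\begin{cases}P_{kl},&l\le k,\\ \varepsilon,&l=k+1\le m,\\ 0,&k+1<l\le m,\\ \varepsilon^{2m+1-2k}w_{lk},&l>m.\end{cases}$$
The coefficient $c_{lj}/c_l$ is the average of $p_{kj}$ over $k$ with weights $\lambda_kp_{kl}/c_l$. As $\varepsilon\to0$, these weights concentrate on $k=1$ if $l=1$, and on $k=l-1$ if $2\le l\le m$. For $l>m$ they equal $w_{lk}$. Also $p_{kj}\to0$ whenever $j>k$.

Hence (3.1) converges to (5.1), which has a unique solution. Remarks 3.1 and 3.2 complete the proof. $\Box$

### 5.1. The case of $m\ge n-1$

**Theorem 5.1.** *Let $n\ge2$ and $m\ge n-1$, and let $F_1,\dots,F_n$ be any distributions satisfying (2.1). There is a portfolio with $m$ groups and these claim distributions whose regimes are exactly the $2^{n-1}$ sets containing class 1.*

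**Proof.** Splitting a group into two with the same thinning probabilities changes nothing, so take $m=n-1$. Define
$$f_l=\theta_lt-\sum_{j<l}2^{\,j+1-l}g_j(f_j^+),\qquad l\le n.$$
This has the form (5.1), with $\varphi_n$ itself admissible. Put $\theta_1=1$, $\theta_2=1/2$ and $\theta_{l+1}=\theta_l/2+\gamma_l$ for $l\ge2$, where $\gamma_l>0$ is to be chosen. Then
$$f_{l+1}=\tfrac12f_l-g_l(f_l^+)+\gamma_lt. \tag{5.2}$$

We claim that for each $l\ge2$ there are $2^{l-2}$ compact intervals in $(0,\infty)$ such that:

- none of $f_1,\dots,f_{l-1}$ vanishes on any of them;
- these functions have different sign vectors on different intervals;
- $f_l$ takes both signs on each interval.

For $l=2$ we have $f_1=t$ and $f_2=t/2-g_1(t)$. The claim holds because $g_1$ is bounded and $g_1(t)/t\to1$ as $t\to0$.

Assume the claim for $l$. In each interval choose $t^-$ with $f_l(t^-)<0$. Choose also $t^+$ at which $f_l$ is positive and so small that $g_l(f_l)>f_l/2$. Take $\gamma_l$ so small that (5.2) is negative at all these finitely many points. At every zero of $f_l$, on the other hand, (5.2) is positive.

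Join each of $t^-$ and $t^+$ to a point just short of the nearest zero of $f_l$ in its interval. On the two resulting subintervals, $f_l$ has opposite constant signs, and $f_{l+1}$ takes both signs on each. This proves the claim for $l+1$.

For $l=n$ we obtain all $2^{n-1}$ sign vectors with $f_1>0$. Lemma 5.1 turns them into regimes, and Theorem 4.2 excludes any others. $\Box$

### 5.2. The case of $m<n-1$

With fewer groups, we choose the claim distributions of the first $m$ classes so that $u/t$ passes through prescribed points. The other classes will have different signs at these points.

Fix $\sigma>0$ and $D\in\mathbb R$. For $\alpha\in\mathbb R^m$ and $l\le m$ put
$$s=D-\alpha_1,\qquad r_l(\alpha)=\theta_l-\sum_{j<l}\pi_{lj}\alpha_j,\qquad \Lambda_l(\alpha)=e^{\sigma s}\big(r_l(\alpha),\alpha_l\big)\in\mathbb R^2 .$$
Suppose that for each $l\le m$, either $\alpha_l=0>r_l(\alpha)$, or $r_l(\alpha)>0$ and $\Lambda_l(\alpha)$ lies on the graph of $g_l$. Then the solution of (5.1) at $t=e^{\sigma s}$ is
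$$u=t\alpha,\qquad f_l=t\,r_l(\alpha)\quad(l\le m),\qquad f_i=t\,\varphi_i(\alpha)\quad(i>m). \tag{5.3}$$

Let $\alpha$ move along a straight line parametrized by $s$, and let primes denote derivatives in $s$. Where $\sigma r_l+r_l'\ne0$, the point $\Lambda_l(\alpha)$ traces the graph of a function. Its slope and second derivative are
$$\chi_l=\frac{\sigma\alpha_l+\alpha_l'}{\sigma r_l+r_l'}\qquad\text{and}\qquad\frac{\sigma^2(\chi_lr_l-\alpha_l)}{e^{\sigma s}(\sigma r_l+r_l')^2}. \tag{5.4}$$
For $r_l>0$, the arc is therefore strictly concave wherever $\chi_l<\alpha_l/r_l$.

A *station* is a point $Q\in[0,\infty)^m$ together with a line through it, subject to the following requirements. The support $I$ of $Q$ contains $1$. We have $r_l(Q)>0$ for $l\in I$ and $r_l(Q)<0$ for $l\notin I$. The line lies in the coordinate subspace $\mathbb R^I$, is parametrized by $s$, and has $\sigma r_l+r_l'\ne0$ at $Q$ for $l\in I$. The *dimension* of the station is $d_Q=|I|$.

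**Lemma 5.2.** *Consider stations with distinct supports that satisfy the following two conditions.*

*(A) For each $l$, the points $\Lambda_l(Q)$ with $Q_l>0$ have distinct abscissae. List them from left to right. Take in turn the slope of the chord from the origin to the first point, $\chi_l$ at that point, the slope of the chord from there to the second point, $\chi_l$ at the second point, and so on. This sequence is strictly decreasing and lies in $(0,1)$.*

*(B) There are affine functions $\xi_0,\dots,\xi_m$, with $\xi_0$ admissible and $\xi_m\equiv1$, such that at each station of dimension $d$ and support $I$:*

- *$\xi_0,\dots,\xi_{d-1}$ are affine coordinates on $\mathbb R^I$ with origin $Q$;*
- *$\xi_0,\dots,\xi_{d-2}$ vanish on the line of the station;*
- *$\xi_d(Q)\ne0$.*

*Then $N(n,m)\ge\sum_Q\Phi(n-m,d_Q)$ for every $n>m$.*

**Proof.** Fix a station of dimension $d$. Polynomials
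$$P(y)=\xi_d(Q)y^d+\sum_{k<d}\gamma_ky^k$$
realize $\Phi(n-m,d)$ different sign vectors without zeros on $\{m+1,\dots,n\}$. Indeed, put simple roots at any set of at most $d$ of the points $i+\frac12$, $m<i\le n$, and put the remaining roots at $0$. Choose one polynomial for each of these sign vectors. After a small perturbation, their coefficients $\gamma_{d-1}$ are distinct.

For $\varepsilon_1,\dots,\varepsilon_m\in(0,1)$, set $\omega_0=1$ and $\omega_k=\varepsilon_1\cdots\varepsilon_k$. Define
$$\varphi_i=\sum_{k=0}^m\omega_k\,i^k\,\xi_k,\qquad m<i\le n.$$
To each chosen polynomial $P$ assign the point $\alpha^P\in\mathbb R^I$ with
$$\xi_k(\alpha^P)=\gamma_k\omega_d/\omega_k,\qquad k<d.$$
As $\max_k\varepsilon_k\to0$, we have
$$\varphi_i\to\xi_0,\qquad\alpha^P\to Q,\qquad\varphi_i(\alpha^P)/\omega_d\to P(i).$$
So, once all $\varepsilon_k$ are small, the functions $r_1,\dots,r_m,\varphi_{m+1},\dots,\varphi_n$ do not vanish at the points $\alpha^P$, and they take $\sum_Q\Phi(n-m,d_Q)$ different sign vectors there.

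It remains to construct the claim distributions. Choose the small parameters in the order $\varepsilon_m,\varepsilon_{m-1},\dots,\varepsilon_1$. At a station of dimension $d\ge2$, fix $\varepsilon_d$ and let $\varepsilon_{d-1}\to0$. The points $\alpha^P$ converge, uniformly in the remaining parameters, to the distinct points $\xi_{d-1}=\gamma_{d-1}\varepsilon_d$ of the line of the station. For $d=1$ they already lie on that line.

By (A), $\chi_l<\alpha_l/r_l$ at $Q$ for $l\in I$, since $\alpha_l/r_l$ is an average of the preceding chord slopes. By (5.4), the image of the line under $\Lambda_l$ is strictly concave near $Q$. We can thus arrange that the points $\Lambda_l(\alpha^P)$ of each station form a strictly concave polygon. This polygon is as close to $\Lambda_l(Q)$ as we wish, and its slopes are as close to $\chi_l$ as we wish.

The inequalities in (A) are strict. Hence the origin and all points $\Lambda_l(\alpha^P)$ with $\alpha_l^P>0$ form one polygon whose slopes are strictly decreasing and lie in $(0,1)$.

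Let $1-F_l$ equal these slopes on the successive intervals. On the first interval, replace the constant by a positive, continuous, strictly decreasing function that starts at $1$, has the same integral, and stays above the next slope if there is one. Append an exponential tail. Then $F_l$ satisfies (2.1), and the graph of $g_l$ contains all the required points.

Now (5.3) and Lemma 5.1 give the result, with arbitrary $F_{m+1},\dots,F_n$ satisfying (2.1). $\Box$

**Theorem 5.2.** *If $n>m\ge2$, then $N(n,m)\ge\Phi(n-m,m)$.*

**Proof.** Take $\pi_{lj}=1$, $\theta_l=l+1$, $D=1$ and $\sigma=2$. Use the single station $Q=(1,\dots,1)$, with $\alpha_2'=1/3$ and $\alpha_l'=-1$ for $l\ne2$.

Then $r_l(Q)=2$ and $r_l'\ge0$ for all $l$. The chord from the origin has slope $1/2$, while $\chi_2=7/15$ and $\chi_l=1/(4+r_l')$ for $l\ne2$. So (A) holds.

Put $\beta_2=3(m-1)$ and $\beta_l=1$ for $l\ne2$. The function $\xi_0(\alpha)=\langle\beta,Q-\alpha\rangle$ is admissible and vanishes on the line. It can therefore be completed to coordinates satisfying (B). $\Box$

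**Theorem 5.3.** *If $m\le3$ and $n>m$, then $N(n,m)\ge\Phi(n-1,m)$.*

**Proof.** First let $m=3$. For small $\sigma$, take
$$D=2/\sigma,\qquad(\theta_1,\theta_2,\theta_3)=(2D,\ D,\ D/2+2),\qquad\pi_{21}=\pi_{32}=1,\quad\pi_{31}=\tfrac12 .$$
In the coordinates $(s,\alpha_2,\alpha_3)$, we have $r_1=2D$, $r_2=s$ and $r_3=2+s/2-\alpha_2$. Use the following four stations. Note that $B$ lies on the segment $AC$.

| Station | $(s,\alpha_2,\alpha_3)$ | $(r_2,r_3)$ | Line | Direction |
|---|---|---|---|---|
| $O$ | $(-12,0,0)$ | $(-12,-4)$ | $s$-axis | $(1,0,0)$ |
| $A$ | $(-1,0,1)$ | $(-1,3/2)$ | $OA$ | $(1,0,1/11)$ |
| $B$ | $(3,14/5,3/5)$ | $(3,7/10)$ | $AC$ | $(1,7/10,-1/10)$ |
| $C$ | $(9,7,0)$ | $(9,-1/2)$ | $OC$ | $(1,1/3,0)$ |

We check (A). The point $\Lambda_1$ depends only on $s$. For $|s|\le12$ and $\sigma<1/12$,
$$0<\chi_1=\frac{1-\sigma s}{4}<\frac{2-\sigma s}{4}=\frac{\alpha_1}{r_1}<1.$$
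The four points thus lie on one strictly concave arc, and (A) holds for $l=1$.

For $l=2$ the order of the stations is $B,C$, and for $l=3$ it is $B,A$. As $\sigma\to0$, the sequences in (A) tend to
$$\Big(\frac{14}{15},\frac7{10},\frac7{10},\frac13\Big)\qquad\text{and}\qquad\Big(\frac67,\frac12,\frac12,\frac2{11}\Big).$$
Only the middle inequalities need an argument. On the segment $BC$, $\chi_2\to7/10$ uniformly, while $\alpha_2/r_2\ge7/9$. On the segment $BA$, $\chi_3\to1/2$ uniformly, while $\alpha_3/r_3\ge2/3$. By (5.4), both image arcs are strictly concave for small $\sigma>0$. In each case the tangent at the left endpoint, which is the image of $B$, is steeper than the chord. This proves (A).

For (B), take
$$\xi_0=s+12-3\alpha_2-11\alpha_3=D+12-\alpha_1-3\alpha_2-11\alpha_3 .$$
It is admissible and vanishes at all four stations. Let $\xi_1$ vanish on the line $AC$ but not at $O$, and let $\xi_2=s-3$. The plane $\xi_0=0$ meets the $s$-axis in $O$, the plane $\alpha_2=0$ in the line $OA$, and the plane $\alpha_3=0$ in the line $OC$. Also $\xi_2$ vanishes at $B$ but not at $A$ or $C$. Hence (B) holds, and Lemma 5.2 gives
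$$N(n,3)\ge\Phi(n-3,1)+2\Phi(n-3,2)+\Phi(n-3,3)=\Phi(n-1,3).$$

For $m=2$, delete the third coordinate, keep $O$ and $C$, and take $\xi_1=s-9$. This gives
$$N(n,2)\ge\Phi(n-2,1)+\Phi(n-2,2)=\Phi(n-1,2).$$
For $m=1$, keep only the first coordinate and the station $O$. $\Box$

## 6. The maximal number of regimes

**Theorem 6.1.** *Let $n\ge2$ and $m\ge1$. In the model of Section 2,*
$$N(n,m)\le\sum_{i=0}^m\binom{n-1}{i},$$
*with equality if $m\le3$ or $m\ge n-1$. For $m\ge n-1$, the value $2^{n-1}$ is attained with any prescribed claim distributions satisfying (2.1). For all $n>m$,*
$$N(n,m)\ge\Big(1-\frac{m^2}{n-m}\Big)\sum_{i=0}^m\binom{n-1}{i}.$$
*In particular, $N(n,m)\sim n^m/m!$ as $n\to\infty$ for every fixed $m$.*

**Proof.** The upper bound and the cases of equality are Theorems 4.2, 5.1 and 5.3. For the last inequality we may assume $m\ge2$ and $n-m>m^2$. For $i\le m$,
$$\binom{n-m}{i}\Big/\binom{n-1}{i}=\prod_{j=1}^i\Big(1-\frac{m-1}{n-j}\Big)\ge1-\frac{m^2}{n-m}.$$
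Now apply Theorem 5.2. $\Box$

**Remark 6.1.** For $n=2$ the maximum is $2$, in agreement with Chen et al. (2020). The theorem determines $N(n,m)$ for all $n\le5$. The first case it leaves open is $(n,m)=(6,4)$.

## 7. A numerical example

We now show that the second assertion of Theorem 4.1 fails for every $n\ge4$.

**Example 7.1.** Take $n=4$, $m=3$ and $(\lambda_1,\lambda_2,\lambda_3)=(4,4,1)$. An event of the first, second or third group causes a claim in exactly the classes $\{1,3\}$, $\{1,2,4\}$ or $\{2,3\}$, respectively. Let $\theta=(0.75,\,0.90,\,0.57,\,0.99)$. Let the claims be exponential with means $(M^5,M^3,M,M^3)$. System (3.1) becomes
$$\begin{aligned}f_1&=0.75t-(u_2+u_3+u_4)/2,& f_2&=0.90t-(4u_1+u_3+4u_4)/5,\\ f_3&=0.57t-(4u_1+u_2)/5,& f_4&=0.99t-u_1-u_2 .\end{aligned}$$

Take $t=1$, $M^2$ or $M^4$, divide by $t$, and let $M\to\infty$. The function $y\mapsto g_l(ty)/t$ tends locally uniformly to $y$ if $\mu_l/t\to\infty$, and to $0$ if $\mu_l/t\to0$. Substitution verifies the following solutions of the three limiting systems.

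| $t$ | $u/t$ | $f/t$ | Retained classes |
|---|---|---|---|
| $1$ | $(0,\ 0,\ 0.57,\ 0.99)$ | $(-0.03,\ -0.006,\ 0.57,\ 0.99)$ | $\{3,4\}$ |
| $M^2$ | $(0.5,\ 0.5,\ 0,\ 0)$ | $(0.5,\ 0.5,\ 0.07,\ -0.01)$ | $\{1,2,3\}$ |
| $M^4$ | $(0.75,\ 0,\ 0,\ 0)$ | $(0.75,\ 0.3,\ -0.03,\ 0.24)$ | $\{1,2,4\}$ |

These solutions are unique. Indeed, (3.2) remains valid for the limiting functions. It shows that any other solution has the same $z$, and that its $u/t$ differs by a multiple of $(1,1,-1,-2)$. Each row has an index $l$ with $f_l<0$, so that $\langle v_l,z\rangle>1$. By (4.1), $u_l=0$ in both solutions, and the multiple is zero.

By Remarks 3.1 and 3.2, for large $M$ and $\eta$ close to $\theta$, the three listed sets are regimes on open intervals of surplus levels. Thus each of the four classes is ceded completely on some interval.

For $n>4$, fix such an $M$ and add exponential classes with $\theta_i=1/2$, $p_{1i}=\varepsilon$ and $p_{2i}=p_{3i}=0$. As $\varepsilon\to0$, their effect on the first four classes vanishes, and $f_i(1)\to1/2-u_1(1)-u_3(1)<0$. Remarks 3.1 and 3.2 again give a portfolio in which every class is ceded completely at some surplus level.
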